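# Minimax Horizon-Fair Regret with Perfect Predictions in O-RAN Load Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aslan et al. (2024) use optimistic learning to assign the loads of $I$ virtual base stations to $J$ servers, with $\alpha$-fairness on both sides measured over a horizon of $T$ slots. We determine how much perfect predictions can help in their model, for fixed positive fairness parameters and bounded, Lipschitz, concave utilities. First, we show that their policy can have non-vanishing regret on a periodic instance when all predictions after the first slot are exact. We then find the limit for all policies. Suppose that the cumulative utilities of the best static assignment stay within a known $B$ of their linear trend, where $1\le B\le T/4$. With exact forecasts of the next slot, the minimax regret is

$$\Theta\Big(\frac{(I+J)\,B}{T}\big(1+\log\min\{d,T/B\}\big)\Big),\qquad d=I\lfloor\log_2J\rfloor .$$

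Thus a system of fixed size pays no $\log T$ factor, while a factor $\log(I\log J)$ is unavoidable over long horizons. A total squared forecast error $E$ adds $O((I+J)\sqrt{dE}/T)$. This term is also tight when $d\le T$ and $E\le\min\{T,dB^2\}$.

## 1 Introduction

### 1.1 Background & Motivation

In an O-RAN platform, a controller repeatedly divides the workload of virtual base stations (vBSs) among shared servers. The vBSs care about their utility, and the servers about their energy savings. Both care about long-run totals, so Aslan et al. [3] apply the fairness metric to time averages. This criterion is called *horizon fairness*.

Their policy runs optimistic Follow the Regularized Leader (OFTRL) on the assignments and on two vectors of dual prices. Three terms of its regret bound disappear when the gradient predictions are exact. Two residual terms remain, and these reflect the movement of the prices. The discussion in [3, Sec. 4.2] states that the regret still vanishes under either severity budget of Si Salem et al. [17], and that predictions speed up learning without harming the worst case.

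This raises two questions. Accurate predictions weaken the regularization that keeps the prices steady, so are the residual terms really small? And once prediction errors are removed, how small can any policy make the regret?

### 1.2 Methods & Contributions

We measure the adversary by the *burstiness* $B$ of the benchmark. This is the largest gap between an agent's cumulative utility under the best static assignment and its linear trend. The utilities of other assignments may vary arbitrarily within the bounds of the model. Our results, with $d=I\lfloor\log_2J\rfloor$, are as follows.

- **A counterexample (Theorem 4.2).** On a periodic instance with one vBS and two servers, the policy of [3] has constant regret if its total prediction error is small relative to the period. The instance has logarithmic partitioned severity, so the vanishing-regret claim above fails.

- **A lower bound for all policies (Theorem 5.1).** For $1\le B\le T/4$, the regret per agent is $\Omega\big(\frac BT(1+\log\min\{d,T/B\})\big)$. This holds for affine utilities, even if the policy sees the next $B$ slots exactly.

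- **A matching policy (Theorem 6.2).** Given $B$, it attains this rate, plus $O(\sqrt{dE}/T)$ for total squared forecast error $E$. Without knowledge of $B$, the $d$ inside the logarithm becomes $dB$.

The lower bound makes the controller trade utility between agents before their final prices are known. The policy makes the total movement of its prices bounded, by updating them on blocks of growing length.

**Notation.** We write $g_{1:t}=\sum_{s\le t}g_s$. For an $I\times J$ array with rows $x_i$, we use the norm $\|x\|=\max_i\|x_i\|_1$, whose dual is $\|g\|_*=\sum_i\|g_i\|_\infty$. Logarithms are natural unless marked, and $\operatorname{sign}(0)=1$. Symbols introduced in Secs. 4–6 are local to that section and its deferred proofs.

**Outline of Paper.** Sec. 2 covers earlier work, and Sec. 3 gives the model and main theorem. Secs. 4, 5 and 6 contain the counterexample, the lower bounds and the policy. Supporting proofs are in the Appendix.

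## 2 Literature Review

### 2.1 Fairness over a Horizon

Learning with a function of averaged payoffs goes back to [8], and the conjugate approach to [1]. The closest work besides [3] is [17]. It shows that vanishing horizon-fair regret is impossible without restrictions, and obtains regret $O(T^{-1/2}+\min\{\mathbb V,\mathbb W\}/T)$ under budgeted severity $\mathbb V$ and partitioned severity $\mathbb W$. The optimistic policy of [3] is also presented in the tutorial [11]. For unrestricted adversaries, approximate guarantees are known [18], including guarantees that use predictions of total values [5].

Burstiness is borrowed from network calculus [6]. Related restrictions on a benchmark appear in adversarial utility maximization [14] and in fairness-regularized optimization with switching costs [13]. The window lower bound of [14] is linear in the window length, as is our elementary Proposition 5.2.

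Neely [15] proves that $\Theta(\log T/T)$ is the optimal rate for opportunistic scheduling with i.i.d. states that are observed before acting. His logarithm comes from estimating a distribution and is present with two users. Ours arises under bounded burstiness and is capped by the size of the system. We know of no earlier bound with this dependence.

### 2.2 Optimism & Delayed Feedback

Our policy builds on optimistic mirror descent [16], the be-the-leader argument [12] and self-confident tuning [4]. It uses one learner's stability to pay for another's prediction errors, as in [16, 19]. Prices computed at the end of a block act as delayed feedback, which was combined with optimism in [9]. Lending regularization weight to pending slots is an idea of Banker-OMD [10], and regularizing toward several anchors appears in [7]. Our contribution on this side is the price schedule and its analysis.

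## 3 System Model and Fairness Regret

### 3.1 Model & Problem Statement

There are $I\ge1$ vBSs and $J\ge2$ servers, which together form $N=I+J$ agents. In slot $t$ the controller picks $x_t$ from

$$\mathcal X=\Big\{x\in[0,1]^{I\times J}:\ \textstyle\sum_jx_{ij}=1\ \text{for all } i\Big\}.$$

We stack the vBS utilities $u_t$ and the server savings $h_t$ into one function $v_t:\mathcal X\to[a,b]^N$, where $0<a<b$. It is revealed after $x_t$ is chosen. Each component $v_{tn}$ is concave and continuously differentiable, with $\|\nabla v_{tn}\|_*\le L$ for some $L>0$. For affine functions, centering each row of coefficients gives this bound with $L=(b-a)/2$.

Let $f_\nu(z)=(z^{1-\nu}-1)/(1-\nu)$, with $f_1=\log$. Fix $\alpha,\beta>0$ and put $F(u,h)=\sum_if_\alpha(u_i)+\sum_jf_\beta(h_j)$. Write $\bar v(x)=\frac1T\sum_tv_t(x)$, and let $x^\star$ maximize $F(\bar v(x))$. The regret on an instance is

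$$\mathcal R_T=F\big(\bar v(x^\star)\big)-F\Big(\frac1T\sum_{t=1}^Tv_t(x_t)\Big).$$

**Forecasts.** Before slot $t$, the controller receives a forecast $\tilde v_t$ with concave, continuously differentiable components. Its error is

$$\epsilon_t=\max_{n,x}\|\nabla v_{tn}(x)-\nabla\tilde v_{tn}(x)\|_* .$$

In [3] the predictions are gradients at the point about to be played. We forecast functions because that point itself depends on the prediction. An exact forecast lets a policy evaluate any gradient of the coming slot. Sec. 4 uses the original prediction model of [3].

**Burstiness.** Define

$$B(x)=\max_{t\le T}\Big\|\sum_{s\le t}\big(v_s(x)-\bar v(x)\big)\Big\|_\infty .$$

With $\delta_t=\bar v(x^\star)-v_t(x^\star)$, the severities of [17] are $\mathbb V=\sum_t\|\delta_t\|_1$ and

$$\mathbb W=\min\sum_k\bigg(\Big\|\sum_{t\in\mathcal T_k}\delta_t\Big\|_1+\frac{|\mathcal T_k|^2}{1+\sum_{l<k}|\mathcal T_l|}\bigg),$$

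where the minimum is over partitions of the horizon into consecutive intervals. Each interval of a minimizing partition has length at most $\sqrt{T\mathbb W}$. Hence

$$B(x^\star)\le\min\big\{\mathbb V,\ \mathbb W+(b-a)\sqrt{T\mathbb W}\big\},\tag{1}$$

and a sublinear budget of either kind gives $B(x^\star)=o(T)$.

**Constants.** Put $c=(a+b)/2$. Let $G$ and $M$ be the maxima of $f_\nu'$ and $|f_\nu''|$ over $[a,b]$ and $\nu\in\{\alpha,\beta\}$. Unless stated otherwise, hidden constants depend only on $\alpha,\beta,a,b,L$.

Let $o$ be the uniform assignment and $D(x,y)=\sum_{ij}x_{ij}\log(x_{ij}/y_{ij})$. By Pinsker's inequality and $\log J\le2\lfloor\log_2J\rfloor$,

$$D(x,y)\ge\tfrac12\|x-y\|^2,\qquad\|x-y\|\le2,\qquad D(x,o)\le2d.\tag{2}$$

Let $\mathcal R_T^\star(B,E)$ be the minimax expected regret over randomized policies that know $T$, $B$ and $E$. The instances are those with $\sum_t\epsilon_t^2\le E$ and $B(x^\star)\le B$ for some optimal $x^\star$.

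**Theorem 3.1.** *Let $B$ be an integer with $1\le B\le T/4$. Suppose that either $E=0$, or $d\le T$ and $E\le\min\{T,dB^2\}$. Then*

$$\mathcal R_T^\star(B,E)=\Theta\bigg(\frac NT\Big[\sqrt{dE}+B\big(1+\log\min\{d,T/B\}\big)\Big]\bigg).$$

*The upper bound holds for every $E\ge0$.*

The lower bound follows from Theorem 5.1 and Proposition 5.3. The upper bound is Theorem 6.2 with $w=B$.

### 3.2 Reformulation & Solution Approach

Fix times $0=t_0<\dots<t_K=T$ and blocks $\mathcal T_k=\{t_{k-1}+1,\dots,t_k\}$. Put $z_0=(c,\dots,c)$ and define

$$z_k=\frac1{t_k}\sum_{t\le t_k}v_t(x_t),\qquad p_k=\nabla F(z_k),\qquad e_k=\frac1N\|p_k-p_{k-1}\|_1 .\tag{3}$$

The price $p_k$ is known only when block $k$ ends, and $e_k$ measures its movement.

**Lemma 3.2.** *Suppose $B(x^\star)\le B$, and let $B_k=\min\{B,(b-a)t_{k-1}\}$. Every sequence of decisions satisfies*

$$\frac TN\mathcal R_T\le\frac1N\sum_{k=1}^K\sum_{t\in\mathcal T_k}p_k^\top\big(v_t(x^\star)-v_t(x_t)\big)+\sum_{k=1}^K\Big(B_ke_k-\frac{t_{k-1}}{2M}e_k^2\Big).$$

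The first sum is an ordinary online-learning regret. The second charges at most $B$ per unit of price movement. The next section shows what happens when this movement is left uncontrolled.

## 4 Accurate Predictions and the OFTRL Policy

### 4.1 Memory of the Dual Prices

The policy of [3, Algorithm 1] keeps server prices $\phi_t\in\Phi=[-a^{-\beta},-b^{-\beta}]^J$. Each price encodes a savings level $\ell_{tj}=(-\phi_{tj})^{-1/\beta}\in[a,b]$. The gradient of the proxy function of [3] with respect to $\phi$ is $\mu_t=\ell_t-h_t(x_t)$. (The expanded formula in [3] prints a minus sign on the first term. We follow its definition as a gradient.)

Let $g_t$ be the full primal gradient. When the vBS utilities are constant, $g_t=\sum_j\ell_{tj}^{-\beta}\nabla h_{tj}(x_t)$. Given predictions $\tilde\mu_t$ and $\tilde g_t$, the updates for $t\ge2$ are

$$\phi_t\in\arg\min_{\phi\in\Phi}\Big\{\tfrac{\xi_{t-1}}2\|\phi\|_2^2+\phi^\top(\mu_{1:t-1}+\tilde\mu_t)\Big\},\tag{4}$$

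$$x_t\in\arg\max_{x\in\mathcal X}\Big\{x^\top(g_{1:t-1}+\tilde g_t)-\eta_{t-1}D(x,o)\Big\}.\tag{5}$$

Here $\xi_t=\xi\big(\sum_{s\le t}\|\mu_s-\tilde\mu_s\|_2^2\big)^{1/2}$ and $\xi=2\sqrt2/\operatorname{diam}\Phi$. About the primal weights we use only that $\eta_t\ge0$. Let

$$\mathcal E=\sum_{t\le T}\big(\|\mu_t-\tilde\mu_t\|_2^2+\|g_t-\tilde g_t\|_\infty^2\big).$$

**Lemma 4.1.** *On every instance and for all $t$,*

$$\|\mu_{1:t}\|_\infty\le H:=(b-a)+(1+\xi a^{-\beta})\sqrt{\mathcal E}.$$

Over any window, the encoded levels and the realized savings therefore have the same sum up to $2H$. With accurate predictions, the prices follow local averages and forget the rest of the horizon.

### 4.2 A Periodic Counterexample

Take $I=1$, $J=2$ and $u_t\equiv c$. Identify an assignment with the share $x=x_{11}$ sent to server 1. Put

$$\varrho=\tfrac12\big(1+(a/b)^\beta\big)<1,\qquad\Gamma=\varrho a^{-\beta}-b^{-\beta}>0,\qquad\delta=\min\{\Gamma/(4M),L\}.$$

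Since $\Gamma=\frac12(a^{-\beta}-b^{-\beta})\le M(b-a)/2$, we have $\delta\le(b-a)/8$. The instance repeats $m$ busy slots followed by $m$ idle slots, with savings

$$h_t(x)=\begin{cases}(b-\delta x,\ a+\varrho\delta x)&\text{in busy slots},\\(a,\ b)&\text{in idle slots}.\end{cases}$$

Server 1 is the less efficient one. Partitioning into periods gives $\mathbb W=O(m^2+m\log T)$.

**Theorem 4.2.** *There are constants $C_0,c_0>0$ with the following property. Let $T\ge4m$ be a multiple of $2m$. Every run of (4)–(5) on this instance with $C_0(1+\sqrt{\mathcal E})\le m$ has $\mathcal R_T\ge c_0$, for any initialization and tie-breaking.*

*Proof.* Let $X=\frac1T\sum_{t\text{ busy}}x_t$. The average savings are $(c-\delta X,\ c+\varrho\delta X)$. By concavity, their fairness value is at most

$$2f_\beta(c)-c^{-\beta}(1-\varrho)\delta X .$$

The same computation applies to static assignments. Hence $x^\star=0$ and $\mathcal R_T\ge c^{-\beta}(1-\varrho)\delta X$. It suffices to show that $X\ge1/8$.

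Let $\Delta_t$ be the first coordinate of $g_t$ minus the second. It is zero in idle slots. In busy slots,

$$\Delta_t=\delta\big(\varrho\ell_{t2}^{-\beta}-\ell_{t1}^{-\beta}\big)\ge\delta\big[\Gamma-M(\ell_{t2}-a)-M(b-\ell_{t1})\big].$$

Consider $r$ consecutive busy slots. By Lemma 4.1, the sums of $\ell_{t2}-a$ and of $b-\ell_{t1}$ over them are each at most $r\delta+2H$. So the sum of $\Delta_t$ over them is at least $\delta(\Gamma r/2-4MH)$.

For $t>m$, the slots $1,\dots,t$ contain at least one complete busy period and at most one incomplete one. If $C_0$ is large enough, every complete period contributes a positive amount, and

$$\Delta_{1:t}\ge\delta(\Gamma m/2-8MH)>2\sqrt{\mathcal E}.$$

Replacing $g_t$ by $\tilde g_t$ changes this sum by at most $2\sqrt{\mathcal E}$. The linear term in (5) therefore strictly favors server 1. The regularizer is symmetric under $x\mapsto1-x$, so $x_t\ge1/2$. At least $T/4$ busy slots have $t>m$, which gives $X\ge1/8$. ∎

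**Discussion.** The hypothesis can be met with $m$ fixed and $T\to\infty$. Use predictions with small nonzero errors in slot 1, so that all regularization weights are positive. In a later slot, take a candidate primal-dual point, compute the true gradients there, and feed them to the updates as predictions. This is a continuous map of a compact convex set into itself. By Brouwer's theorem it has a fixed point, at which the predictions are exact. Thus $\mathcal E\le1$ is possible for every $T$. For a large constant $m$, we then have $\mathbb W=O(\log T)$ but $\mathcal R_T\ge c_0$.

The example does not contradict the regret inequality of [3]. It shows that the residual term $\frac1T\sum_t(\phi_t-\bar\phi)^\top h_t(x^\star)$ in that inequality need not vanish, where $\bar\phi$ is the average price.

The accuracy of the predictions causes the failure. Suppose instead that all predictions are zero and $\mu_1\ne0$. Strong convexity in (4) gives

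$$\|\phi_{t+1}-\phi_t\|_1=O\Big(\|\mu_t\|_2\big/\big(\textstyle\sum_{s\le t}\|\mu_s\|_2^2\big)^{1/2}\Big).$$

By Cauchy–Schwarz, these movements sum to $O(\sqrt{T\log T})$ for fixed $\mu_1$. Summation by parts then bounds the same residual term by $O(m\sqrt{\log T/T})$, which vanishes.

## 5 Lower Bounds for All Policies

### 5.1 Building Blocks

Throughout this section, $\kappa=\min\{1/6,\ (b-a)/8,\ L/2\}$.

**Bits.** Label the servers by vectors in $\{\pm1\}^{\lfloor\log_2J\rfloor}$, using every label. For each vBS and each label coordinate, average that coordinate under the vBS's row of $x$. This gives $d$ affine functions $\chi:\mathcal X\to[-1,1]$, which we call *bits*. Each has $\|\nabla\chi\|_*=1$, and every sign pattern of the bits is attained by some assignment.

**Two groups.** On the larger side of the system, choose two disjoint groups of $N_0=\lfloor\max\{I,J\}/2\rfloor\ge N/6$ agents each. Members of a group receive the same utility, and all other agents receive $c$. We can then treat $v_t$ as a vector in $\mathbb R^2$. Up to an additive constant, the objective is $N_0\varphi$, where $\varphi(v)=f_\nu(v_1)+f_\nu(v_2)$ and $\nu\in\{\alpha,\beta\}$.

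**A level curve.** For $|P|\le1/2$, define

$$\pi(P)=(1+P,\ 1-P),\qquad\tau(P)=(1-P,\ -1-P),$$

$$\gamma(P)=\vartheta(P)\big((1+P)^{-1/\nu},\ (1-P)^{-1/\nu}\big).$$

The scalar $\vartheta(P)>0$ is chosen so that the power mean of order $1-\nu$ of $\gamma(P)$ equals $c$. For $\nu=1$ this is the geometric mean. Then $\gamma$ is smooth, $\gamma(0)=(c,c)$, and $\varphi\circ\gamma$ is constant. Therefore

$$\nabla\varphi(\gamma(P))=\vartheta(P)^{-\nu}\pi(P),\qquad\pi(P)^\top\gamma'(P)=0,\qquad\pi(P)^\top\tau(P')=2(P-P').\tag{6}$$

Let $A\ge1$ bound $\|\gamma'\|_\infty$ and $\|\gamma''\|_\infty$ on $[-1/2,1/2]$, and set $\rho=\kappa/(192A)$.

### 5.2 Regret with Exact Forecasts

**Theorem 5.1.** *Let $B$ be an integer with $1\le B\le T/4$. Consider any randomized policy that sees $v_1,\dots,v_{t+B}$ before choosing $x_t$. There is an instance with affine utilities, on which every optimal static assignment has burstiness at most $B$, such that*

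$$\mathbb E\,\mathcal R_T=\Omega\Big(\frac{NB}T\big(1+\log\min\{d,T/B\}\big)\Big).$$

In the construction, the benchmark ends at a random point $\gamma(P)$. Each round offers a transfer between the groups at the current best estimate of $P$. A forced transfer in a random direction follows, and the benchmark cancels it exactly. That direction is slightly correlated with $P$, so a policy that could not anticipate it loses a little at the final prices. The losses add up to $\Omega(B)$ on each of logarithmically many time scales.

*Proof.* If $\min\{d,T/B\}<48$, apply Proposition 5.2 below. Otherwise, let $q\ge1$ be the largest integer with $3\cdot16^q\le\min\{d,T/B\}$. It suffices to prove a bound of $\Omega(NBq/T)$.

*Step 1: the random price.* There are stages $j=0,\dots,q-1$. Stage $j$ has $4^j$ rounds, and each round has $3B$ slots. The stages occupy the first $T_0=B(4^q-1)$ slots.

Number the rounds consecutively, and give round $k$ an independent uniform sign $s_k$. Define

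$$\sigma_j=\operatorname{sign}\sum_{k\in\text{stage }j}s_k,\qquad P_j=\sum_{l<j}\rho2^{-l}\sigma_l,\qquad P=P_q,$$

$$\hat P_k=\mathbb E[P\mid s_1,\dots,s_{k-1}],\qquad R_j=2\rho2^{-j}.$$

Then $|P-P_j|\le R_j$, and $P$, $P_j$ and $\hat P_k$ all lie in $[-2\rho,2\rho]$.

Reserve one bit $\chi_k$ for each round. For each stage, reserve one bit $\chi_j'$ and a pair of bits $\chi_j''\in[-1,1]^2$. The number of reserved bits is $S=(4^q-1)/3+3q\le4^q\le d$.

*Step 2: utilities during the stages.* The base utility of stage $j$ is

$$\psi_j(x)=\gamma(P_j)+\gamma'(P_j)\sum_{l=j}^{q-1}\rho2^{-l}\chi_l'(x)+AR_j^2\,\chi_j''(x).$$

Round $k$ of stage $j$ consists of three consecutive parts of $B$ slots each:

$$v_t(x)=\psi_j(x)+\begin{cases}\kappa\,\chi_k(x)\,\tau(\hat P_k)&\text{(offer)},\\0&\text{(pause)},\\-\kappa\,s_k\,\tau(\hat P_k)&\text{(settlement)}.\end{cases}$$

All functions up to the end of the pause are determined by $s_1,\dots,s_{k-1}$. So in an offer slot, $x_t$ depends only on these signs and on the policy's own randomness.

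*Step 3: the benchmark.* Choose $x^\star$ with $\chi_k=s_k$, $\chi_j'=\sigma_j$ and $\chi_j''=\omega_j$, where the vectors $\omega_j\in\{\pm1\}^2$ are selected as follows. By Taylor's theorem,

$$\big\|\psi_j(x^\star)-\gamma(P)-AR_j^2\omega_j\big\|_\infty\le\tfrac12AR_j^2 .$$

Each coordinate of $\psi_j(x^\star)-\gamma(P)$ therefore has the sign of the same coordinate of $\omega_j$. Its total over stage $j$ has magnitude at most

$$3B4^j\cdot\tfrac32AR_j^2=18A\rho^2B\le\kappa B .$$

Choose $\omega_0,\omega_1,\dots$ in order. Give each coordinate the sign opposite to the running sum of these deviations at the start of the stage. The running sum then stays in $[-\kappa B,\kappa B]^2$. Call its final value $Z$.

*Step 4: the remaining slots.* Let

$$\operatorname{dist}(x)=\sum_\chi\big(1-\chi(x^\star)\chi(x)\big)=\sum_\chi|\chi(x)-\chi(x^\star)|,$$

where the sums run over the reserved bits. The first expression shows that this function is affine. In the last $T_1=T-T_0$ slots, set

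$$v_t(x)=\gamma(P)-\frac Z{T_1}-\frac\kappa S\operatorname{dist}(x)\,(1,1).$$

*Step 5: the instance is admissible.* We have $\|\tau\|_\infty\le3/2$. Moreover $\|\gamma(P_j)-\gamma(0)\|_\infty$, $AR_j$ and $AR_j^2$ are all at most $\kappa/96$. Hence every utility is within $4\kappa$ of $c$, and the absolute values of its coefficients on the bits sum to at most $2\kappa$. So the values lie in $[a,b]$ and the gradients have norm at most $L$.

Under $x^\star$, each offer cancels its settlement, and the last phase cancels $Z$. Thus $\bar v(x^\star)=\gamma(P)$ and

$$B(x^\star)\le\kappa B+\tfrac32\kappa B\le B .$$

Compared with $x^\star$, a static $x$ gains at most $2\kappa T_0\operatorname{dist}(x)$ per coordinate during the stages. Afterwards it loses $\kappa T_1\operatorname{dist}(x)/S$ per coordinate. Since $T_1>2\cdot16^qB\ge2ST_0$, it is strictly worse for both groups unless $\operatorname{dist}(x)=0$. So $x^\star$ is optimal, and all optimal assignments have the same utility sequence.

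*Step 6: the regret.* Concavity and (6) give

$$\vartheta(P)^\nu\,\frac T{N_0}\mathcal R_T\ge\sum_{t=1}^T\pi(P)^\top\big(v_t(x^\star)-v_t(x_t)\big).\tag{7}$$

The last $T_1$ terms are nonnegative. Settlements cancel in the differences. It remains to bound the base terms and the offers.

By (6),

$$|\pi(P)^\top\gamma'(P_j)|=\big|(\pi(P)-\pi(P_j))^\top\gamma'(P_j)\big|\le2AR_j .$$

Also $\|\pi(P)\|_1=2$. For every $x$, it follows that

$$\big|\pi(P)^\top(\psi_j(x^\star)-\psi_j(x))\big|\le2AR_j\cdot2R_j+2\cdot2AR_j^2=8AR_j^2 .$$

The base terms of stage $j$ thus contribute at least $-96A\rho^2B=-\kappa\rho B/2$.

In each offer slot of round $k$, the offer contributes $2\kappa(P-\hat P_k)(s_k-\chi_k(x_t))$. By Step 2, $\mathbb E[(P-\hat P_k)\chi_k(x_t)]=0$. If round $k$ is in stage $j$, independence gives

$$\mathbb E[(P-\hat P_k)s_k]=\rho2^{-j}\,\mathbb E[\sigma_js_k].$$

Let $Y_j$ be the sum of the signs in stage $j$. Hölder's inequality gives $\mathbb E|Y_j|\ge(\mathbb EY_j^2)^{3/2}/(\mathbb EY_j^4)^{1/2}\ge2^j/\sqrt3$. The offers of the stage therefore contribute, in expectation,

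$$2\kappa\rho B\,2^{-j}\,\mathbb E|Y_j|\ge\kappa\rho B .$$

The right side of (7) thus has expectation at least $q\kappa\rho B/2$. Fix signs for which its expectation over the policy's randomness is at least this large. Since $\vartheta$ is bounded and $N_0\ge N/6$, the theorem follows. ∎

The next two bounds adapt familiar arguments. The first uses two possible continuations, as in [14, 17]. The second is the usual random-sign bound, modified to keep the benchmark's burstiness small.

**Proposition 5.2.** *In the setting of Theorem 5.1, there is an instance of the stated kind with $\mathbb E\,\mathcal R_T=\Omega(NB/T)$.*

**Proposition 5.3.** *If $d\le T$ and $E\le\min\{T,dB^2\}$, then $\mathcal R_T^\star(B,E)=\Omega(N\sqrt{dE}/T)$.*

**Discussion.** The hard instances use the general model of [3], in which each utility may depend on the whole assignment. They do not rule out better rates for the particular functions fitted in that paper's experiments. The construction spends one bit per round, which is why the number of stages stops at order $\log d$. The next section shows that no construction can do better.

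## 6 A Policy with Matching Regret

### 6.1 Algorithm

The policy has one integer parameter $w\ge1$. It uses the prices (3), with block lengths and regularization weight

$$m_k=w\lceil k/d\rceil,\qquad\Lambda=32ML^2w/d .$$

The first $d$ blocks have equal length, and later blocks grow. The horizon may cut the last block short.

During block $k$ the policy uses the price $p_{k-1}$, while Lemma 3.2 evaluates it at $p_k$. It therefore makes two gradient errors in slot $t\in\mathcal T_k$:

$$q_t=\frac1N\sum_np_{k-1,n}\nabla(v_{tn}-\tilde v_{tn})(x_t),\qquad r_t=\frac1N\sum_n(p_{kn}-p_{k-1,n})\nabla v_{tn}(x_t).$$

The forecast error satisfies $\|q_t\|_*\le G\epsilon_t$ and is seen at once. The price error satisfies $\|r_t\|_*\le Le_k$ and is seen when the block ends. A fast anchor $y_t$ corrects the first, and a slow anchor $\zeta_k$ corrects the second.

**Algorithm 1 (block prices with two anchors).** Start with $y_0=\zeta_0=o$ and $\lambda_0=0$. For each block $k=1,2,\dots$:

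1. In each slot $t\in\mathcal T_k$, play
$$x_t=\arg\max_{x\in\mathcal X}\Big\{\frac1Np_{k-1}^\top\tilde v_t(x)-\lambda_{t-1}D(x,y_{t-1})-\frac\Lambda{m_k}D(x,\zeta_{k-1})\Big\}.$$

2. After that slot, set $\lambda_t=\big(\frac1d\sum_{s\le t}\|q_s\|_*^2\big)^{1/2}$. If $\lambda_t=0$, set $y_t=o$. Otherwise set
$$y_t=\arg\max_{x\in\mathcal X}\big\{q_t^\top x-\lambda_{t-1}D(x,x_t)-(\lambda_t-\lambda_{t-1})D(x,o)\big\}.$$

3. At the end of the block, compute $p_k$ and set
$$\zeta_k=\arg\max_{x\in\mathcal X}\sum_{t\in\mathcal T_k}\Big(r_t^\top x-\frac\Lambda{m_k}D(x,x_t)\Big).$$

Both anchor updates are row-wise softmax formulas, and so is step 1 when the forecast is affine. The policy needs neither $T$ nor $E$.

### 6.2 Regret Bounds

**Lemma 6.1.** *If $\sum_t\epsilon_t^2\le E$, then for every $x\in\mathcal X$,*

$$\frac1N\sum_k\sum_{t\in\mathcal T_k}p_k^\top\big(v_t(x)-v_t(x_t)\big)\le8G\sqrt{dE}+2d\Lambda+\sum_k\min\Big\{2Lm_ke_k,\ \frac{L^2m_k^2e_k^2}{2\Lambda}\Big\}.$$

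**Theorem 6.2.** *Let $B$ be an integer with $w\le B\le T$. On every sequence with $B(x^\star)\le B$ and $\sum_t\epsilon_t^2\le E$, Algorithm 1 satisfies*

$$\mathcal R_T\le O\bigg(\frac NT\Big[\sqrt{dE}+B\Big(1+\log\min\Big\{\frac{dB}w,\frac TB\Big\}\Big)\Big]\bigg).$$

*Proof.* We first record properties of the schedule. Since $m_l+m_{k+1-l}\ge m_k$, we have $m_{1:k}\ge km_k/2$. Hence $|\mathcal T_k|/t_k\le2/k$, and this also holds for a shortened last block. It follows that

$$e_k\le M\|z_k-z_{k-1}\|_\infty\le M(b-a)\frac{|\mathcal T_k|}{t_k}\le\frac{2M(b-a)}k .\tag{8}$$

For $k>d$ we have $m_k\le2wk/d$, and therefore

$$t_{k-1}\ge\frac{wk(k-1)}{2d}\ge\frac{wk^2}{4d},\qquad\frac{L^2m_k^2}{2\Lambda}\le\frac{t_{k-1}}{4M}.\tag{9}$$

Now combine Lemmas 3.2 and 6.1. In the minimum, take the first entry for $k\le d$ and the second for $k>d$. By (9), half of the negative term in Lemma 3.2 absorbs the second entry. Thus

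$$\frac TN\mathcal R_T\le8G\sqrt{dE}+64ML^2w+2Lw\sum_{k\le\min\{d,K\}}e_k+\Sigma,\tag{10}$$

where

$$\Sigma=\sum_{k=1}^K\Big(B_ke_k-\frac{t_{k-1}}{4M}e_k^2\Big).$$

By (8) and $K\le2T/w$, the third term of (10) is $O\big(w(1+\log\min\{d,2T/w\})\big)$. This expression increases with $w$ on $[1,T]$, so we may replace $w$ by $B$. It remains to bound $\Sigma$, which we do in two ways.

First let $k_0=d\lceil B/w\rceil$. For $k\le k_0$, drop the negative term and use (8). For $k>k_0$, maximize the quadratic over $e_k$ and use (9). This gives

$$\Sigma\le2M(b-a)B(1+\log k_0)+\sum_{k_0<k\le K}\frac{MB^2}{t_{k-1}}\le2M(b-a)B(1+\log k_0)+\frac{4MB^2d}{wk_0}.$$

The last term is at most $4MB$. So $\Sigma\le O\big(B(1+\log(dB/w))\big)$.

Second, drop all the negative terms. Since $t\le t_k$ for $t\in\mathcal T_k$, (8) yields

$$\Sigma\le M(b-a)\sum_{t=1}^T\min\Big\{\frac Bt,\ b-a\Big\}\le M(b-a)B\Big(b-a+\log\frac TB\Big).$$

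Inserting the smaller bound in (10) proves the theorem. ∎

**Discussion.** The bound holds on every realized sequence, so it covers adaptive adversaries. The choice $w=B$ completes the proof of Theorem 3.1. On the instance of Sec. 4, with exact forecasts and $w=m$, the regret is $O(m/T)$.

The choice $w=1$ requires no knowledge of the adversary. Consider a fixed system whose forecasts have uniformly bounded gradients, so that $E=O(T)$. By (1), the bound then tends to zero whenever $\min\{\mathbb V,\mathbb W\}=o(T)$. Algorithm 1 thus provides the guarantee sought in [3], for accurate and inaccurate forecasts alike.

## 7 Conclusions

Tuning the dual regularization only to prediction errors can erase the long memory that horizon fairness requires. Block prices repair this. With exact forecasts and known burstiness $1\le B\le T/4$, they attain the optimal regret per agent, which has order $\frac BT(1+\log\min\{d,T/B\})$.

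Two questions remain open. We have not shown that the forecast term is optimal outside the range of Theorem 3.1, in particular when $E>dB^2$. We also do not know whether the additional $B\log B$ term in our bound for unknown $B$ is necessary.

## 8 Appendix

### 8.1 Proof of Lemma 3.2

For $f\in\{f_\alpha,f_\beta\}$ and $y,z\in[a,b]$,

$$f(y)-f(z)\le f'(z)(y-z)-\frac{(f'(y)-f'(z))^2}{2M}.\tag{11}$$

To see this for $y\ge z$, let $g(s)=f'(z)-f'(s)\ge0$. Since $0\le g'\le M$, we have $\int_z^yg\ge\frac1M\int_z^ygg'=g(y)^2/(2M)$. The case $y<z$ is symmetric.

Write $\bar v=\bar v(x^\star)$ and $U_k=t_k[F(\bar v)-F(z_k)]$. Then $U_0=0$ and $U_K=T\mathcal R_T$. By concavity, (11), and $\|p_k-p_{k-1}\|_2^2\ge Ne_k^2$,

$$\begin{aligned}U_k-U_{k-1}&=|\mathcal T_k|\,[F(\bar v)-F(z_k)]+t_{k-1}[F(z_{k-1})-F(z_k)]\\&\le p_k^\top\big(|\mathcal T_k|\bar v+t_{k-1}z_{k-1}-t_kz_k\big)-\frac{Nt_{k-1}}{2M}e_k^2\\&=\sum_{t\in\mathcal T_k}p_k^\top\big(\bar v-v_t(x_t)\big)-\frac{Nt_{k-1}}{2M}e_k^2 .\end{aligned}$$

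Let $V_k=\sum_{t\le t_k}(\bar v-v_t(x^\star))$. We have $V_0=V_K=0$ and $\|V_{k-1}\|_\infty\le B_k$. Summation by parts gives

$$\sum_k\sum_{t\in\mathcal T_k}p_k^\top\big(\bar v-v_t(x^\star)\big)=\sum_k(p_{k-1}-p_k)^\top V_{k-1}\le N\sum_kB_ke_k .$$

Sum the bound on $U_k-U_{k-1}$ over $k$, insert this inequality, and divide by $N$. ∎

### 8.2 Proof of Lemma 4.1

Fix a coordinate and omit its index. We use induction on $t$, starting from $|\mu_1|\le b-a$. For $t\ge2$, put $y=\mu_{1:t-1}+\tilde\mu_t$, so that $|\mu_{1:t}-y|\le\sqrt{\mathcal E}$. The objective in (4) has derivative $\xi_{t-1}\phi+y$.

If $y>\xi_{t-1}a^{-\beta}$, this derivative is positive on the whole interval. Then $\ell_t=a$, so $\mu_t\le0$ and $\mu_{1:t}\le\mu_{1:t-1}\le H$. Otherwise $\mu_{1:t}\le\xi a^{-\beta}\sqrt{\mathcal E}+\sqrt{\mathcal E}\le H$.

If $y<0$, the derivative is negative on the whole interval. Then $\ell_t=b$, so $\mu_t\ge0$ and $\mu_{1:t}\ge\mu_{1:t-1}\ge-H$. Otherwise $\mu_{1:t}\ge-\sqrt{\mathcal E}\ge-H$. ∎

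### 8.3 Proof of Proposition 5.2

Take one bit $\chi$ and a uniform sign $s$. The two groups receive:

- $(c+\kappa\chi(x),\ c-\kappa\chi(x))$ in the first $B$ slots;
- $(c,c)$ in the next $B$ slots;
- $(c-\kappa s,\ c+\kappa s)$ in all remaining slots.

Their average utilities are $(c-\kappa s\theta,\ c+\kappa s\theta)$, where

$$\theta=\frac1T\Big(T-2B-s\sum_{t\le B}\chi(x_t)\Big)\in[1/4,1].$$

On this interval, the derivative of $f_\nu(c-\kappa\theta)+f_\nu(c+\kappa\theta)$ is at most $-c_1$, where

$$c_1=\kappa\big[f_\nu'(c-\kappa/4)-f_\nu'(c+\kappa/4)\big]>0 .$$

The optimal static assignments are therefore those with $\chi=s$, and they attain $\theta^\star=1-3B/T$. In each coordinate, their utilities differ from the final constant value by $3\kappa B$ in total. Their burstiness is thus at most $6\kappa B\le B$.

The first $B$ decisions are independent of $s$, so $\mathbb E[\theta-\theta^\star]=B/T$. Hence one of the two signs gives $\mathbb E\,\mathcal R_T\ge N_0c_1B/T$. ∎

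### 8.4 Proof of Proposition 5.3

Let $r=\lfloor T/d\rfloor$ and $\epsilon=\kappa\sqrt{E/(rd)}$. Since $rd\ge T/2\ge E/2$, we have $\epsilon\le\sqrt2\kappa$. All forecasts are the constant $c$.

Give each of the $d$ bits its own segment of $r$ slots. In the segment of a bit $\chi$, run a fresh simple random walk $W_t$ from zero, stopped when $|W_t|=\lceil\sqrt r\rceil$. Every agent receives

$$v_{tn}(x)=c+\epsilon\big[(W_t-W_{t-1})\chi(x)-(|W_t|-|W_{t-1}|)\big].$$

Leftover slots have utility $c$. The range and gradient bounds hold, and $\sum_t\epsilon_t^2\le rd\epsilon^2\le E$.

Let $W$ be the final position of the walk. Over the segment, a static $x$ earns $\epsilon(W\chi(x)-|W|)\le0$ in excess of $rc$. Equality holds for $\chi(x)=\operatorname{sign}W$. Making this choice for every bit gives an optimal $x^\star$ with average utility $c$, and

$$B(x^\star)\le2\epsilon\lceil\sqrt r\rceil\le4\kappa\sqrt{E/d}\le B .$$

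The policy chooses $x_t$ before seeing the increment of the walk. Its expected excess over the segment is therefore $-\epsilon\,\mathbb E|W|$.

If the walk reaches the boundary with probability at least $1/2$, then $\mathbb E|W|\ge\sqrt r/2$. Otherwise its expected number of steps is at least $r/2$. That expectation equals $\mathbb EW^2$, so $\mathbb E|W|\ge r/(2\lceil\sqrt r\rceil)\ge\sqrt r/4$.

Each agent's expected average utility is thus at most $c-\kappa\sqrt{dE}/(4T)$. The tangent bound for $F$ at $(c,\dots,c)$ gives expected regret $\Omega(N\sqrt{dE}/T)$. Some realization of the walks attains at least this value. ∎

### 8.5 Proof of Lemma 6.1

We use the three-point identity for Bregman divergences [2, Ch. 9] in the following form. Let $\Psi$ be concave and continuously differentiable. Let the points $a_l\in\mathcal X$ have positive entries, and let the weights $c_l\ge0$ have a positive sum. The maximizer $x^+$ of $\Psi-\sum_lc_lD(\cdot,a_l)$ then has positive entries, and first-order optimality gives

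$$\nabla\Psi(x^+)^\top(x-x^+)=\sum_lc_l\big[D(x,a_l)-D(x,x^+)-D(x^+,a_l)\big].\tag{12}$$

For $t\in\mathcal T_k$, put $\tilde g_t=\frac1N\sum_np_{k-1,n}\nabla\tilde v_{tn}(x_t)$. The prices are positive and the utilities are concave. So the left side of the lemma is at most

$$\sum_t(\tilde g_t+q_t+r_t)^\top(x-x_t).$$

We apply (12) to each of the three updates. Step 1 gives

$$\tilde g_t^\top(x-x_t)\le\lambda_{t-1}\big[D(x,y_{t-1})-D(x,x_t)\big]+\frac\Lambda{m_k}\big[D(x,\zeta_{k-1})-D(x,x_t)\big].\tag{13}$$

Step 2 and (2) give

$$q_t^\top(x-x_t)\le\lambda_{t-1}D(x,x_t)-\lambda_tD(x,y_t)+2d(\lambda_t-\lambda_{t-1})+\varsigma_t,\tag{14}$$

where

$$\varsigma_t=q_t^\top(y_t-x_t)-\lambda_{t-1}D(y_t,x_t)\le\min\Big\{2\|q_t\|_*,\ \frac{\|q_t\|_*^2}{2\lambda_{t-1}}\Big\}.$$

The second entry is read as $+\infty$ when $\lambda_{t-1}=0$. If $\lambda_t=0$, then $q_t=0$ and (14) is trivial.

Step 3, together with (2) and $\|r_t\|_*\le Le_k$, gives in the same way

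$$\sum_{t\in\mathcal T_k}r_t^\top(x-x_t)\le\frac\Lambda{m_k}\sum_{t\in\mathcal T_k}\big[D(x,x_t)-D(x,\zeta_k)\big]+\min\Big\{2Lm_ke_k,\ \frac{L^2m_k^2e_k^2}{2\Lambda}\Big\}.\tag{15}$$

Add (13)–(15) over all slots and blocks. Every term $D(x,x_t)$ cancels. The terms with $y_t$ telescope to a nonpositive number. The terms with $\zeta_k$ equal

$$\Lambda\sum_k\frac{|\mathcal T_k|}{m_k}\big[D(x,\zeta_{k-1})-D(x,\zeta_k)\big].$$

Only the last block can be short, so this is at most $\Lambda D(x,o)\le2d\Lambda$.

It remains to bound $2d\lambda_T+\sum_t\varsigma_t$. Let $Q_t=\sum_{s\le t}\|q_s\|_*^2$, so that $2d\lambda_T=2\sqrt{dQ_T}$. Consider a slot with $Q_t>0$.

- If $\|q_t\|_*^2\le Q_{t-1}$, then $Q_t\le2Q_{t-1}$. The second entry of the minimum gives $\varsigma_t\le\sqrt{d/2}\,\|q_t\|_*^2/\sqrt{Q_t}$.
- Otherwise $Q_t\le2\|q_t\|_*^2$. The first entry gives $\varsigma_t\le2\sqrt2\,\|q_t\|_*^2/\sqrt{Q_t}$.

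Since $\|q_t\|_*^2/\sqrt{Q_t}\le2(\sqrt{Q_t}-\sqrt{Q_{t-1}})$, we obtain $\sum_t\varsigma_t\le6\sqrt{dQ_T}$. Finally $Q_T\le G^2E$, so $2d\lambda_T+\sum_t\varsigma_t\le8G\sqrt{dE}$. ∎
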